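\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper]{geometry}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\btrel}{\bar t_{\mathrm{rel}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\bf #1}\ }

\begin{document}

\title{Nearly Optimal Mixing of Swapping on Mean-Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

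\begin{abstract}
Bhatnagar and Randall proved that the swapping chain with entropy dampening distributions mixes in polynomial time for the mean-field Ising model in an external field. Rudzis recently obtained a polynomial bound for the mean-field Potts model.

We find the optimal exponent. For every number of spins, every temperature and every external field, the entropy dampened chain with $O((\log\log n)^2)$ replicas mixes in $n^2\log n\,(\log\log n)^{O(1)}$ single-site steps, in total variation and from the worst starting state. For generic parameters the bound improves to $n^2(\log\log n)^{O(1)}$. No schedule achieves $o(n^2)$. When phases coexist, no other choice of auxiliary distributions does either, and with four or more spins every dampening schedule needs $\Omega(n^2\log\log n)$ steps. The main tool holds for all analytic mean-field Hamiltonians: with few replicas, the mixing time is barely larger than the relaxation time, even in the presence of metastable phases.
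\end{abstract}

\maketitle

\section{Introduction}

Local Markov chains are the standard way to sample from a spin system, and they become slow when the distribution has several well separated modes. The \emph{swapping} algorithm, or parallel tempering, is a common remedy. It runs one replica of the system for each of a sequence of distributions, leading from an easy one to the target, and lets neighboring replicas exchange their states.

Mean-field models are the basic test for such algorithms. For the Potts model with $q\ge3$ spins on $n$ vertices, both Glauber dynamics \cite{CDLLPS} and Swendsen--Wang dynamics \cite{GLP} need exponential time near the critical temperature. Madras and Zheng \cite{MZ} proved that swapping mixes polynomially for the Ising model without a field. Bhatnagar and Randall \cite{BR} showed that for $q=3$ it is exponentially slow as long as only the temperature is varied. They proposed \emph{entropy dampening}, in which the entropy is flattened together with the energy, and called the resulting chain Flat-swap. Their Theorem~1 states that Flat-swap mixes in polynomial time for the Ising model at every temperature and in every field. The polynomial is not specified, and swapping for the Potts model was left open.

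General lower bounds on the spectral gap of swapping were given by Woodard, Schmidler and Huber \cite{WSH} and improved by Lee and Shen \cite{LS}; Son \cite{Son} treats low temperature Gibbs measures in continuous space. The work closest to ours is that of Rudzis \cite{Rud}, who proved a polynomial bound on the relaxation time for the $q$-state Potts model, also with distributions tilted by the entropy. His general bound loses a constant factor at each of logarithmically many temperatures, and the degree of the resulting polynomial is governed by the normalized energy, which grows with $q$. Passing from any such gap bound to the mixing time in the usual way costs at least another factor of $n$. There are also efficient samplers for these models which rely on a chosen initial distribution \cite{BGZ,HJLWZ}. Here the starting state is arbitrary.

We show that the right exponent is $2$, for every $q$, every temperature and every field. Order $n^2$ is the time a single replica needs to diffuse across the range of magnetizations, a scale familiar from flat-histogram simulations \cite{Wu}. With a suitable schedule, Flat-swap mixes in essentially this time. The schedule is much sparser than the usual linear or geometric ones and does not depend on the model.

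The proof has two parts. The first is a bound on the relaxation time in which the losses at the different levels add up instead of multiplying. The second removes the factor $n$ between relaxation and mixing. The obstacle is that metastable phases create bottlenecks around sets of exponentially small measure, so small sets are no easier to leave than large ones. We show that there are very few \emph{scales} of measure at which such bottlenecks occur. In a set that is hard to leave, the replicas must be close to critical values of the free energy, and the swaps force these values to be sorted. This nearly determines the measure of the set.

Mean-field models can of course be sampled directly. Our interest, as in \cite{BR}, is in what they reveal about the algorithm.

Sections \ref{sec:prelim} and \ref{sec:swap} define the models and the chain, and Section \ref{sec:results} states the theorems. The relaxation time is bounded in Section \ref{sec:gap} and the mixing time in Section \ref{sec:mix}. Section \ref{sec:lower} contains the lower bounds.

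\section{Markov Chains and Mean-Field Spin Systems}\label{sec:prelim}

\subsection{Markov Chains}
Let $P$ be an irreducible chain on a finite set, reversible with respect to $\mu$. We write $\mu(f)$ for the mean of $f$, and
\[
\cE(f,g)=\tfrac12\sum_{x,y}\mu(x)P(x,y)(f(x)-f(y))(g(x)-g(y)),\qquad \cE(f)=\cE(f,f).
\]
The \emph{relaxation time} is $\trel=\sup_f\Var_\mu(f)/\cE(f)$. The \emph{mixing time} $\tau(\varepsilon)$ is the first time at which the total variation distance to $\mu$ is at most $\varepsilon$ from every starting state. We put $\tau=\tau(1/4)$ and recall that $\tau(\varepsilon)\le\tau\lceil\log_2(1/\varepsilon)\rceil$ and $\tau\ge(\trel-1)\log2$. If $P(x,x)\ge\delta>0$ for all $x$, then
\begin{equation}\label{eq:standard}
\tau\le C_\delta\,\trel\log(4/\mu_{\min}),\qquad \mu_{\min}=\min_x\mu(x);
\end{equation}
see \cite{LPW}. Let $H_A$ be the hitting time of a set $A$.

\begin{theorem}[{Peres and Sousi \cite[Theorems 1.1, 1.4 and Proposition 2.11]{PS}}]\label{thm:PS}
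If $P$ is reversible and $P(x,x)\ge\delta>0$ for all $x$, then $\tau\le C_\delta\big(1+\max\{\mathbb E_xH_A:\ x,\ \mu(A)\ge1/4\}\big)$.
\end{theorem}

\subsection{Mean-Field Models}
Fix $q\ge2$ and let $d=q-1$. For $x\in\Omega=\{1,\dots,q\}^n$ let $\sigma(x)=(\sigma_1,\dots,\sigma_q)$ count the vertices of each color, and let $K$ be the set of count vectors. We write $\sigma_{\min}=\min_a\sigma_a$ and $z=\sigma/n$. The point $z$ lies in the probability simplex $\Delta$, on which we use the coordinates $z_1,\dots,z_d$. A \emph{mean-field model} is given by a function $H$, real analytic in a neighborhood of $\Delta$, through
\[
\pi(x)\propto e^{nH(\sigma(x)/n)}.
\]
The \emph{Potts model} at inverse temperature $\beta/n$, with $\beta\ge0$ and field $h\in\mathbb R^q$, has $H(z)=\frac\beta2\sum_az_a^2+\sum_ah_az_a$. For $q=2$ it is the Ising model. Throughout, $n$ is large, and $c,C>0$ denote constants which depend on $q$ and $H$ and may change from line to line.

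The \emph{free energy} is $F(z)=\sum_az_a\log z_a-H(z)+\text{const}$, normalized so that $\min F=0$. Its derivative in the direction $e_a-e_b$ is $\log(z_a/z_b)+O(1)$. Hence its set $\cZ$ of critical points is a compact subset of the interior of $\Delta$ and contains all minimizers. By analyticity the set $\cC=F(\cZ)$ of critical values is finite \cite{SS}.

\begin{definition}
A model is \emph{non-degenerate} if the Hessian of $F$ is invertible at every critical point. It is \emph{regular} if every global minimizer is an isolated critical point at which the Hessian has a kernel of dimension at most one. It is \emph{at coexistence} if there are at least two global minimizers and the Hessian is invertible at all of them.
\end{definition}

Non-degenerate models are regular. The Potts model with $q\ge3$ and $h=0$ is at coexistence at and below the critical temperature \cite{EW}. The next lemma is proved in Section \ref{sec:tech1}.

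\begin{lemma}\label{lem:potts}
The Potts model is regular for all $q,\beta,h$. It is non-degenerate for every $\beta$ and almost every $h$, and also for $h=0$ and all but finitely many $\beta$.
\end{lemma}

The discrete counterpart of $nF$ is the function $U$ on $K$ defined by $\pi(\sigma(x)=\sigma)\propto e^{-U(\sigma)}$ and $\min U=0$. From the multinomial formula and Stirling's approximation,
\begin{align}
U(\sigma)&=nF(z)+\tfrac12\sum_a\log\frac{\sigma_a+1}{n}+O(1),\label{eq:stirling}\\
U(\sigma+e_a-e_b)-U(\sigma)&=\log\frac{\sigma_a+1}{\sigma_b}-(\partial_a-\partial_b)H(z)+O(1/n).\label{eq:increment}
\end{align}
In particular $0\le U\le Cn$.

\section{Swapping with Entropy Dampening}\label{sec:swap}

\subsection{The Swapping Chain}
Let $\nu_0,\dots,\nu_M$, with $M\ge1$, be positive distributions on a finite set, each with a reversible chain of its own. The swapping chain has states $x=(x_0,\dots,x_M)$ and stationary distribution $\nu=\prod_i\nu_i$. Write $x^j$ for $x$ with the entries $j$ and $j+1$ exchanged. Each step is of one of two types, chosen by a fair coin.
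\begin{itemize}
\item A \textbf{level move} picks $i\in\{0,\dots,M\}$ uniformly and updates $x_i$ by the chain for $\nu_i$.
\item A \textbf{swap move} picks $j\in\{0,\dots,M-1\}$ uniformly and goes to $x^j$ with probability $\min(1,\nu(x^j)/\nu(x))$.
\end{itemize}
Let $\cL_i(f)$ be the Dirichlet form of the $i$th chain applied in the coordinate $x_i$ and averaged over the other coordinates. Let
\[
\cS_j(f)=\tfrac12\sum_x\min(\nu(x),\nu(x^j))\,(f(x)-f(x^j))^2 .
\]
Then
\begin{equation}\label{eq:form}
\cE=\frac1{2(M+1)}\sum_i\cL_i+\frac1{2M}\sum_j\cS_j,\qquad\text{so}\qquad\sum_i\cL_i+\sum_j\cS_j\le4M\cE .
\end{equation}

\subsection{Flat-Swap}
The entropy dampening distributions of \cite{BR} are
\[
\rho_t(x)\propto\pi(x)^t\binom{n}{\sigma_1,\dots,\sigma_q}^{t-1},\qquad0\le t\le1 .
\]
A \emph{schedule} is a sequence $0=t_0\le t_1\le\dots\le t_M=1$. \emph{Flat-swap} is the swapping chain for $\rho_{t_0},\dots,\rho_{t_M}$ in which a level move proposes a uniform color at a uniform vertex and accepts by the Metropolis rule. The schedule used in \cite{BR} is $t_i=i/M$. We always write
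\[
s=nt,\qquad s_i=nt_i .
\]

Under $\rho_t$ the counts have the law $\mu_t=e^{-tU}/Z_t$. They form a Markov chain, in which the edge from $\sigma$ to $\sigma'=\sigma+e_a-e_b$ has conductance
\begin{equation}\label{eq:cond}
\mu_t(\sigma)P_t(\sigma,\sigma')=\frac1{nq}\min\big(\sigma_b\,\mu_t(\sigma),\ \sigma'_a\,\mu_t(\sigma')\big).
\end{equation}
We denote its Dirichlet form by $\cD_t$. The counts of all the replicas form the swapping chain for $\mu_{t_0},\dots,\mu_{t_M}$, which we call the \emph{count chain}. Its stationary distribution is
\[
\mu(X)\propto e^{-W(X)},\qquad W(X)=\sum_it_iU(X_i),\qquad X\in K^{M+1}.
\]
Both chains hold with probability at least $1/(2q)$, and for both the smallest stationary probability is at least $e^{-CnM}$. We write $\tau,\trel$ for the mixing and relaxation times of Flat-swap, and $\bar\tau,\btrel$ for those of the count chain.

\begin{lemma}\label{lem:lift}
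For every model and schedule,
\[
\btrel\le\trel\le\btrel+CMn^2,\qquad\tau\le C\big(\bar\tau+Mn^2\log(2M)\big).
\]
\end{lemma}

\begin{proof}
We couple two copies $x,y$ of Flat-swap which have the same counts at every level. They propose the same swaps. For a move at level $i$, take a permutation $\psi$ of the vertices with $y_i(\psi(v))=x_i(v)$ which fixes every vertex where $x_i$ and $y_i$ agree. When $x$ proposes color $a$ at $v$, let $y$ propose $a$ at $\psi(v)$. Acceptance probabilities depend only on the counts, so the copies can accept together, and their counts stay equal.

Let $N_i$ be the number of disagreements at level $i$. A level move never increases $N_i$. It decreases $N_i$ if $v$ is a disagreement, $a=y_i(v)$, and the move is accepted. A change from color $b$ to color $a$ is accepted with probability at least $c\min(1,(\sigma_a+1)/\sigma_b)\ge c\sigma_a/n$. If $N_{i,a}$ of the disagreements have color $a$ in $y_i$, then $\sigma_a\ge N_{i,a}$. So $N_i$ decreases with probability at least $c\sum_aN_{i,a}^2/(Mn^2)\ge cN_i^2/(Mn^2)$.

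Put $V(0)=0$ and $V(N)=2-1/N$ for $N\ge1$, so that $V(N)-V(N-1)\ge N^{-2}$. The sum $\sum_iV(N_i)$ is unchanged by swaps, and its expectation contracts by a factor $1-c/(Mn^2)$ in each step. Thus the copies differ after $k$ steps with probability at most $2(M+1)(1-c/(Mn^2))^k$. Coupling the counts first and then using this coupling gives the bound on $\tau$.

The functions of the counts form an invariant subspace, on which Flat-swap acts as the count chain. An eigenfunction orthogonal to this subspace takes different values at two states with equal counts. By the coupling, its eigenvalue is at most $1-c/(Mn^2)$.
\end{proof}

\section{Results for the Flat-Swap Chain}\label{sec:results}

We use the \emph{sparse schedule}
\begin{equation}\label{eq:schedule}
M=\lceil(\log\log n)^2\rceil,\qquad t_0=0,\qquad t_i=\min\Big\{1,\ \frac{\exp(e^{\sqrt i})}n\Big\}\quad(1\le i\le M).
\end{equation}
Time is measured in single steps, each of which updates one spin of one replica or attempts one swap.

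\begin{maintheorem}\label{thm:main}
For every regular model, and in particular for the Potts model with any $q\ge2$, any $\beta\ge0$ and any external field, Flat-swap with the sparse schedule has
\[
\tau\le n^2\log n\,(\log\log n)^{C}.
\]
If the model is non-degenerate, then $\tau\le n^2(\log\log n)^{C}$.
\end{maintheorem}

The exponent $2$ cannot be improved, and in general a power of $\log\log n$ is needed.

\begin{maintheorem}\label{thm:lower}
The following lower bounds hold for $\trel$, and hence for $\tau$.
\begin{enumerate}[(i)]
\item For every model and every schedule, Flat-swap has $\trel\ge cn^2$.
\item At coexistence, every swapping chain on $\Omega^{M+1}$ with $\nu_M=\pi$ and single-site level moves has $\trel\ge cn^2$, whatever $\nu_0,\dots,\nu_{M-1}$ are.
\item At coexistence with $q\ge4$, Flat-swap has $\trel\ge cn^2\log\log n$ for every schedule.
\end{enumerate}
\end{maintheorem}

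For example, take the Potts model with $q\ge4$ and $h=0$, at any temperature below the critical one with finitely many exceptions. The best mixing time of Flat-swap over all schedules is then $n^2(\log\log n)^{\Theta(1)}$. We do not determine the power of $\log\log n$, nor whether the factor $\log n$ is needed for degenerate models.

Theorem \ref{thm:main} is an immediate consequence of the next two results and Lemma \ref{lem:potts}.

\begin{maintheorem}\label{thm:gap}
Consider a regular model with either the sparse schedule or the schedule $t_i=i/M$ with $M=\Theta(n)$. Then $\trel=O(M^2n^2)$. At coexistence, $\trel=\Theta(M^2n^2)$.
\end{maintheorem}

So the linear schedule of \cite{BR} with $M=\Theta(n)$ has relaxation time $O(n^4)$ for every $q$, and at coexistence it is slower than the sparse schedule by a factor of nearly $n^2$. The last theorem replaces the factor $nM$ in \eqref{eq:standard}. It does not require regularity.

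\begin{maintheorem}\label{thm:compare}
For every mean-field model and every schedule,
\[
\tau\le CM^{C}\big(\trel\log n+n^2\log\log n\big).
\]
If the model is non-degenerate, then $\tau\le CM^{C}\big(\trel+n^2\log\log n\big)$.
\end{maintheorem}

\section{The Relaxation Time of Flat-Swap}\label{sec:gap}

\subsection{A Decomposition Bound}
As in \cite{MZ,BR,WSH}, we decompose according to the mode in which each replica lies. The path used for the projection is a variant of the one in \cite{WSH}. The point of the following bound is that the costs of the restrictions and of the projection are added.

Consider a swapping chain for $\nu_0,\dots,\nu_M$ whose level chains have Dirichlet forms $\cD^{(i)}$. Partition the underlying set into blocks, and let $\nu_i^A$ be $\nu_i$ conditioned on the block $A$.

\begin{proposition}\label{prop:decomp}
Suppose that $\theta\ge\theta_0\ge\dots\ge\theta_M\ge0$ and that, for all functions $g$, all indices and all blocks $A$,
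\begin{gather*}
\Var_{\nu_0}(g)\le\theta\,\cD^{(0)}(g),\qquad\sum_A\nu_i(A)\Var_{\nu_i^A}(g)\le\theta_i\,\cD^{(i)}(g),\\
\nu_{j+1}^A\le r_j\,\nu_j^A,\qquad\prod_{j=0}^{M-1}\max_A\frac{\nu_{j+1}(A)}{\nu_j(A)}\le\Gamma .
\end{gather*}
Then, for an absolute constant $C$, the relaxation time is at most
\[
C\,\Gamma^3M^2\Lambda,\qquad\text{where}\quad\Lambda=\theta+\sum_{j=0}^{M-1}\big(r_j+(r_j-1)\theta_j\big).
\]
\end{proposition}

\begin{proof}
Let $\eta_i$ be the block containing $x_i$, let $\bar\nu$ be the law of $\eta=(\eta_0,\dots,\eta_M)$, and let $\bar f=\mathbb E[f\mid\eta]$. Then $\Var f=\mathbb E\Var(f\mid\eta)+\Var\bar f$.

\step{The restrictions:}
Given $\eta$, the coordinates are independent. By tensorization of variance and \eqref{eq:form},
\[
\mathbb E\Var(f\mid\eta)\le\sum_i\theta_i\cL_i(f)\le4M\theta\,\cE(f).
\]

\step{Swaps of blocks:}
Define $\bar\cS_j$ like $\cS_j$, with $\bar\nu$ in place of $\nu$. We claim that
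\begin{equation}\label{eq:blockswap}
\bar\cS_j(\bar f)\le3r_j\cS_j(f)+3(r_j-1)\theta_j\big(\cL_j(f)+\cL_{j+1}(f)\big).
\end{equation}
By Jensen's inequality we may fix the other coordinates and regard $f$ as a function $f(u,v)$ of the coordinates $j$ and $j+1$. Let $\bar f(A,B)$ and $V(A,B)$ be its mean and variance under $\nu_j^A\otimes\nu_{j+1}^B$. The measure $R=\nu_{j+1}^A\otimes\nu_{j+1}^B$ has a density at most $r_j$ with respect to this one, so the variance of the density is at most $r_j-1$. By Cauchy--Schwarz,
\[
\Big(\bar f(A,B)-\sum_{u,v}R(u,v)f(u,v)\Big)^2\le(r_j-1)V(A,B).
\]
Using this also with $A$ and $B$ exchanged gives
\begin{align*}
\big(\bar f(A,B)-\bar f(B,A)\big)^2\le{}&3(r_j-1)\big(V(A,B)+V(B,A)\big)\\
&+3\sum_{u,v}R(u,v)\big(f(u,v)-f(v,u)\big)^2 .
\end{align*}
Let $m=\min(\nu_j(A)\nu_{j+1}(B),\nu_j(B)\nu_{j+1}(A))$. Then
\[
mR(u,v)\le r_j\min\big(\nu_j(u)\nu_{j+1}(v),\ \nu_j(v)\nu_{j+1}(u)\big).
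\]
Multiply the previous inequality by $m/2$, sum over $A$ and $B$, and bound the variances by tensorization. This proves \eqref{eq:blockswap}.

\step{The projection:}
By the Efron--Stein inequality, $\Var\bar f\le\frac12\sum_i\mathbb E(\bar f(\eta)-\bar f(\eta^{(i)}))^2$, where $\eta^{(i)}$ has $\eta_i$ replaced by an independent copy $B$. For $i\ge1$ we join the two states by the following path, in which the levels above $i$ are not shown:
\begin{align*}
(\eta_0,\eta_1,\dots,\eta_i)&\to(B,\eta_1,\dots,\eta_i)\to\dots\to(\eta_1,\dots,\eta_i,B)\\
&\to\dots\to(\eta_i,\eta_1,\dots,\eta_{i-1},B)\to(\eta_0,\eta_1,\dots,\eta_{i-1},B).
\end{align*}
The first and last steps change level $0$. The other steps are swaps, which move $B$ up and then $\eta_i$ down, and each pair of adjacent levels is used at most twice. For $i=0$ the path is a single change at level $0$.

Each state on the path has independent entries. The entries $B$ and $\eta_i$ are at levels at most $i$, and every other entry is at its own level or one below it. Every factor in the product bounded by $\Gamma$ is at least $1$, so the law of each state is at most $\Gamma^3\bar\nu$.

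Applying this at both ends of a swap of levels $j,j+1$ shows that the increment of $\bar f$ in that step has second moment at most $2\Gamma^3\bar\cS_j(\bar f)$. For a change at level $0$, compare both ends with the average of $\bar f$ over $\eta_0$. The second moment is at most $4\Gamma^3\,\mathbb E\Var_{\eta_0}\bar f\le4\Gamma^3\theta\cL_0(f)$. Minkowski's inequality, then \eqref{eq:blockswap}, Cauchy--Schwarz and \eqref{eq:form}, give
\[
\mathbb E(\bar f(\eta)-\bar f(\eta^{(i)}))^2\le C\Gamma^3\Big(\sqrt{\theta\cL_0(f)}+\sum_j\sqrt{\bar\cS_j(\bar f)}\Big)^2\le C\Gamma^3\Lambda M\,\cE(f).
\]
It remains to sum over $i$.
\end{proof}

\subsection{Application to Entropy Dampening}
We first treat the flat level.

\begin{lemma}\label{lem:flat}
The Metropolis chain for $\rho_0$ has relaxation time at most $n(n+q-1)$.
\end{lemma}

\begin{proof}
We have $\rho_0(x)\propto\prod_a\sigma_a!$. The heat-bath chain gives a vertex the color $a$ with probability $(m_a+1)/(n+q-1)$, where $m_a$ other vertices have that color. Changing one other vertex changes this law by $1/(n+q-1)$ in total variation. Path coupling contracts the Hamming distance by the factor $1-\frac1n+\frac{n-1}{n(n+q-1)}$, so the spectral gap is at least $\frac q{n(n+q-1)}$ \cite[Theorem 13.1]{LPW}. Each off-diagonal Metropolis probability is at least $1/q$ times the heat-bath one.
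\end{proof}

This already gives a polynomial bound with no assumption on the Hamiltonian. Let $\pi$ be any positive distribution which depends only on the counts, and partition $\Omega$ into singletons. Then $r_j=1$, $\theta_j=0$ and $\Gamma=Z_0/Z_1\le|K|$, so $\trel\le C|K|^3M^2(n^2+M)$ for every schedule. Together with \eqref{eq:standard}, this recovers Theorem~1 of \cite{BR} also when the inverse temperature is not scaled by $1/n$. For the sharp bound we make each well a single block. The next lemma is proved below.

\begin{lemma}\label{lem:wells}
For a regular model there are a constant $\kappa\in(0,1/2]$ and a partition of $K$ such that, for all $0\le t\le t'\le1$:
\begin{enumerate}[(i)]
\item $\sum_A\mu_t(A)\Var_{\mu_t^A}(g)\le Cn^2(1+s)^{-\kappa}\,\cD_t(g)$ for all $g$;
\item $\mu_{t'}^A\le\big(\frac{1+nt'}{1+nt}\big)^C\mu_t^A$ for every block $A$;
\item $\frac{d}{dt}\log\mu_t(A)\le C\big(1+n(1+s)^{-1-\kappa}\big)$ for every block $A$.
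\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:gap}]
Apply Proposition \ref{prop:decomp} to the count chain, with $\theta=Cn^2$, $\theta_j=Cn^2(1+s_j)^{-\kappa}$ and $r_j=\big(\frac{1+s_{j+1}}{1+s_j}\big)^C$. The right side of (iii) has a bounded integral over $t\in[0,1]$, so $\Gamma\le C$.

For the linear schedule, $s_j=\Theta(j)$ and $r_j-1=O(1/(1+j))$. Hence $\Lambda=O(n^2)$. For the sparse schedule and $j\ge1$ we have $\log s_{j+1}\le e^{1/(2\sqrt j)}\log s_j$. Therefore $r_j\le C(1+s_j)^{\kappa/2}$ for all $j$, and
\[
\Lambda\le Cn^2+CMn^{\kappa/2}+Cn^2\sum_{j<M}(1+s_j)^{-\kappa/2}\le Cn^2 .
\]
In both cases $\btrel=O(M^2n^2)$, and Lemma \ref{lem:lift} finishes the proof.
\end{proof}

\subsection{Proofs of the Lemmas on Wells}\label{sec:tech1}
We pass between sums and integrals as follows. Extend a function $g$ on $K$ to a function $\tilde g$ of $z$ by multilinear interpolation on the lattice cubes of side $1/n$. Let $J$ be such a cube inside a fixed compact subset of the interior of $\Delta$. By \eqref{eq:stirling}, $tU(\sigma)=sF(z)+O(t)$ for every corner $\sigma/n$ of $J$ and every $z\in J$. By \eqref{eq:cond}, the edges of $J$ have conductance of order $\mu_t(\sigma)$. Finally, by equivalence of norms on multilinear functions,
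\begin{equation}\label{eq:interp}
n^d\!\int_J\tilde g^2\asymp\sum_{\text{corners}}g(\sigma)^2,\qquad n^d\!\int_J|\nabla\tilde g|^2\le Cn^2\sum_{\text{edges}}(g(\sigma)-g(\sigma'))^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:wells}]
There are finitely many global minimizers. By regularity and the analytic splitting lemma (the Morse lemma with parameters), each has analytic local coordinates in which
\[
F=y_1^{2k}+y_2^2+\dots+y_d^2
\]
for some integer $k\ge1$. Let $G$ be a small box centered at the minimizer in these coordinates, and put $\alpha=\frac1{2k}+\frac{d-1}2$. The \emph{well} of the minimizer is the set of $\sigma$ whose cube $\sigma/n+[0,1/n]^d$ lies in $G$. The blocks are the wells and the remaining singletons. By \eqref{eq:stirling}, $U\ge cn$ outside the wells. Let $\alpha_*$ be the least of the numbers $\alpha$. Choose $\kappa>0$ no larger than any of the numbers $1/(2k)$ or any nonzero difference $\alpha-\alpha_*$.

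A log-concave law on the line has Poincar\'e constant at most $12$ times its variance \cite{Bob}. So the product measure $e^{-sF}dy$ on the box has Poincar\'e constant at most $C(1+s)^{-1/k}$. Changing coordinates,
\[
\min_{m\in\mathbb R}\int_G(\tilde g-m)^2e^{-sF}dz\le C(1+s)^{-\kappa}\int_G|\nabla\tilde g|^2e^{-sF}dz .
\]
With \eqref{eq:interp} this proves (i).

For $s\ge1$, rescale $y_1$ by $s^{-1/(2k)}$ and the other coordinates by $s^{-1/2}$. The Jacobian of the chart is a constant plus $O(|y|)$. Hence, for some constant $I>0$,
\[
\int_Ge^{-sF}dz=s^{-\alpha}\big(I+O(s^{-\kappa})\big),\qquad\int_GsF\,e^{-sF}dz=s^{-\alpha}\big(\alpha I+O(s^{-\kappa})\big).
\]
The part of $G$ not covered by the cubes of the well has $F\ge c$, and on each cube $tU=sF+O(t)$. So for a well $A$ and $s\ge1$,
\begin{equation}\label{eq:laplace}
\sum_{\sigma\in A}e^{-tU(\sigma)}\asymp n^ds^{-\alpha},\qquad\mu_t^A(tU)=\alpha+O(s^{-\kappa}+t).
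\end{equation}
In particular $\mu_t^A(U)\le Cn/(1+s)$, which also holds for $s\le1$. Since $U\ge0$,
\[
\log\frac{\mu_{t'}^A(\sigma)}{\mu_t^A(\sigma)}\le\int_t^{t'}\mu_r^A(U)\,dr\le C\log\frac{1+nt'}{1+nt}.
\]
This is (ii) for wells, and for singletons (ii) is trivial.

For (iii), note that $\frac d{dt}\log\mu_t(A)=\mu_t(U)-\mu_t^A(U)$. This is at most $Cn$, which suffices for $s\le1$. For $s\ge1$, \eqref{eq:laplace} shows that the wells with $\alpha>\alpha_*$ have mass $O(s^{-\kappa})$ and that the singletons have total mass $O(e^{-cs})$. Hence $\mu_t(tU)=\alpha_*+O(s^{-\kappa}+t)$. On the other hand $\mu_t^A(tU)\ge\alpha_*-C(s^{-\kappa}+t)$ for every block: for wells by \eqref{eq:laplace}, and for singletons because $tU\ge cs$. Subtract and divide by $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potts}]
For $\beta=0$ the Hessian is positive definite, so let $\beta>0$. At a critical point, $\log z_a-\beta z_a-h_a$ equals a number $\lambda$ independent of $a$. The function $\log y-\beta y$ has a non-degenerate maximum at $y=1/\beta$. So $\lambda=\lambda_0-r^2$ with $r\ge0$ and $\lambda_0=-\log\beta-1-\max_ah_a$. For each $a$ the two roots $z_a^\pm(r)$ are analytic in a neighborhood of $[0,\infty)$, and they tend to $0$ and $\infty$ as $r\to\infty$. For each choice of signs, the equation $\sum_az_a^\pm(r)=1$ thus has finitely many solutions. So $\cZ$ is finite.

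Put $w_a=1/z_a-\beta$. The kernel of the Hessian consists of the vectors $\xi$ with $\sum_a\xi_a=0$ for which $w_a\xi_a$ is independent of $a$. It has dimension at most one unless three of the $w_a$ vanish, say $w_1=w_2=w_3=0$. In that case the second derivative of $F$ along $2e_1-e_2-e_3$ is zero and the third is $-6\beta^2$, so the point is not a minimizer. This proves regularity.

The field translates $\nabla F$ by a constant vector, so Sard's theorem gives non-degeneracy for almost every $h$. Now let $h=0$. The uniform point is degenerate only for $\beta=q$. Any other critical point has $j$ coordinates equal to some $u$ and the others equal to $v=(1-ju)/(q-j)$, with $1/\beta$ strictly between $u$ and $v$. No $w_a$ vanishes, so a kernel vector is constant on the two groups and is tangent to the segment parametrized by $u$. On this segment
\[
\frac{dF}{du}=j(u-v)\big(g_j(u)-\beta\big),\qquad g_j(u)=\frac{\log u-\log v}{u-v}.
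\]
Degeneracy therefore forces $\beta$ to be a critical value of some $g_j$. The function $g_j$ is analytic on $(0,1/j)$ and $|g_j'|\to\infty$ at both ends, so it has finitely many critical values.
\end{proof}

\section{Mixing from the Worst Starting State}\label{sec:mix}

In this section we prove Theorem \ref{thm:compare}. We first bound the mixing time of a reversible chain by the number of scales at which it has bottlenecks, and then count these scales for the count chain.

\subsection{Traps}

\begin{definition}
A nonempty set $E$ of states of a reversible chain is a \emph{$T$-trap} if there is a function $u$ with values in $[0,1]$ such that
\[
u=1\text{ on }E,\qquad\mu(u>0)\le4\mu(E),\qquad\cE(u)\le\mu(E)/T .
\]
Let $N(T)$ be the number of distinct values of $\lfloor\log_2\mu(E)\rfloor$ as $E$ ranges over the $T$-traps.
\end{definition}

The next lemma is in the spirit of average conductance and its refinements \cite{LK,FR,AR}. Truncations of the killed Green function are also used by Chen and Peres \cite{CP}. In contrast to the spectral profile \cite{GMT}, a small trap is not charged again at larger scales.

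\begin{lemma}\label{lem:traps}
An irreducible reversible chain with holding probabilities at least $\delta$ satisfies
\[
\tau\le C_\delta\Big(\log\frac4{\mu_{\min}}+\sum_TT\,N(T)\Big),
\]
where $T$ runs over the powers of two with $1\le T\le4\trel$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:PS} it is enough to bound $\mathbb E_xH_A$ for $\mu(A)\ge1/4$ and $x\notin A$. Let $\mu(y)g(y)$ be the expected number of visits to $y$ before $H_A$, starting from $x$. Then $g=0$ on $A$, and by reversibility $\cE(g,u)=u(x)$ for every $u$ that vanishes on $A$. Put $T_j=2^j\mu(g\ge2^j)$, so that
\[
\mathbb E_xH_A=\mu(g)\le1+\sum_{j\ge0}T_j .
\]
The terms with $j\ge1$ and $T_j<T_{j-1}/2$ make up at most half of the sum, and $T_0\le1$. The terms with $0<T_j<2$ have $2^j<2/\mu_{\min}$, so they contribute $O(\log(4/\mu_{\min}))$.

For any other $j$ with $T_j>0$, let $E=\{g\ge2^j\}$ and $u=\min(1,(2^{1-j}g-1)_+)$. Then $u=1$ on $E$, and $\mu(u>0)\le2^{1-j}T_{j-1}\le4\mu(E)$. Since $u$ is a non-decreasing $2^{1-j}$-Lipschitz function of $g$,
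\[
\cE(u)\le2^{1-j}\cE(g,u)\le2^{1-j}=2\mu(E)/T_j .
\]
Also $\Var u\ge\mu(A)\mu(E)\ge\mu(E)/4$, so $T_j\le8\trel$. Let $T$ be the power of two with $2T\le T_j<4T$. Then $E$ is a $T$-trap and $\lfloor\log_2\mu(E)\rfloor=\log_2(2T)-j$. So at most $N(T)$ indices $j$ lead to the same $T$, and each contributes less than $4T$.
\end{proof}

\subsection{Counting the Scales of Traps}
Let $\phi(z)=\dist(z,\cZ)^2$ if the model is non-degenerate, and $\phi(z)=\dist(F(z),\cC)$ otherwise. In both cases $\dist(F,\cC)\le C\phi$. The next lemma says that a replica escapes quickly unless it is near a critical value. Its proof is deferred to Section \ref{sec:tech2}.

\begin{lemma}\label{lem:local}
There is a constant $\epsilon_0>0$ with the following property. Call $\sigma$ \emph{interior} if $\sigma_{\min}>\epsilon_0n$, and let
\[
\omega_t(\sigma)=\begin{cases}s\,\phi(\sigma/n)&\text{if $\sigma$ is interior},\\[3pt]
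\sqrt{n/(\sigma_{\min}+1)}+\sqrt{\min\{n,\ s\log(2+s)\}}&\text{otherwise}.\end{cases}
\]
Then for all $t\in[0,1]$ and all $g$,
\[
\mu_t(\omega_tg^2)\le C\Big(\mu_t(g^2)+n\sqrt{\cD_t(g)\,\mu_t(g^2)}\Big).
\]
\end{lemma}

For $T\ge1$ and a sufficiently large constant $C_1$, put
\[
Q=C_1M^2\big(1+n/\sqrt T\big),\qquad D=Q^2/\log Q .
\]

\begin{proposition}\label{prop:count}
If $Q^2<n$, then the count chain has $N(T)\le CM^C(D+\log n)$. If in addition the model is non-degenerate, then $N(T)\le CM^CD$.
\end{proposition}

\begin{proof}
Let $E$ be a $T$-trap with function $u$. By \eqref{eq:form},
\begin{equation}\label{eq:trap}
\mu(u^2)\le4\mu(E),\qquad\sum_i\cL_i(u)+\sum_j\cS_j(u)\le4M\mu(E)/T .
\end{equation}
In each of three steps we discard a subset of $E$ of measure at most $\mu(E)/6$. The constants in these steps do not depend on $C_1$.

\step{Step 1: The replicas are near critical values.}
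Apply Lemma \ref{lem:local} to $u$ in the coordinate $i$ and average over the other coordinates. By Cauchy--Schwarz and \eqref{eq:trap},
\[
\sum_{X\in E}\mu(X)\,\omega_{t_i}(X_i)\le C\sqrt M\big(1+n/\sqrt T\big)\mu(E).
\]
By Markov's inequality we may discard all $X$ with $\omega_{t_i}(X_i)>Q$ for some $i$. Let $E_1$ be what remains. Since $Q^2<n$, every $X\in E_1$ satisfies at each level $i$ one of the following:
\begin{enumerate}[(a)]
\item $X_i$ is interior and $s_i\phi(X_i/n)\le Q$;
\item $(X_i)_{\min}+1\ge n/Q^2$ and $s_i\log(2+s_i)\le Q^2$, so that $s_i<D$.
\end{enumerate}
Let $\gamma_i\in\cC$ be a critical value nearest to $F(X_i/n)$. Then
\begin{equation}\label{eq:near}
|t_iU(X_i)-s_i\gamma_i|\le CD .
\end{equation}
For $s_i<D$ this holds because $U\le Cn$, and otherwise it follows from (a) and \eqref{eq:stirling}. Let $i_0$ be the first level with $s_i\ge D$. Let $\delta$ be the least distance between two critical values, with $\delta=1$ if there is only one. For $i\ge i_0$ we have the finer estimate
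\begin{equation}\label{eq:resolved}
|U(X_i)/n-\gamma_i|\le CQ/D+C/n\le\delta/3 .
\end{equation}

\step{Step 2: The critical values are sorted.}
Say that $X\in E_1$ has an \emph{inversion at $k$} if $s_{k+1}-s_k\ge D$ and $\gamma_i<\gamma_j$ for some $i_0\le i\le k<j$. In that case choose $i$ anew to minimize $U(X_i)$ over $[i_0,k]$, and $j$ to maximize $U(X_j)$ over $[k+1,M]$. By \eqref{eq:resolved}, $U(X_j)-U(X_i)\ge\delta n/3$. Using adjacent swaps, move $X_i$ up to level $k$, move $X_j$ down to level $k+1$, and exchange the two. Call the result $X'$. None of these swaps increases $W$, and the last one decreases it by at least $\delta D/3$.

Let $Y$ be the set of states which lead to a given triple $(i,k,j)$. All of them undergo the same sequence of at most $M$ swaps, each at a different pair of levels, and $\mu$ never decreases along the way. Since $u=1$ on $Y$,
\begin{align*}
\mu(Y)&\le2\sum_{X\in Y}\mu(X)\big(u(X)-u(X')\big)^2+2\sum_{X\in Y}\mu(X)u(X')^2\\
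&\le4M\sum_l\cS_l(u)+2e^{-\delta D/3}\mu(u^2)\le C\big(M^2/T+e^{-\delta D/3}\big)\mu(E).
\end{align*}
There are at most $M^3$ triples. The assumption $Q^2<n$ gives $T\ge C_1^2M^4n\ge C_1^2M^5$, and $D\ge Q\ge C_1M^2$. So we may discard all states with an inversion.

For a remaining state $X$, let $(\gamma_i')_{i\ge i_0}$ be the non-increasing rearrangement of $(\gamma_i)_{i\ge i_0}$, and put $\gamma_i'=\max\cC$ for $i<i_0$. Summation by parts gives
\[
\sum_{i\ge i_0}s_i(\gamma_i-\gamma_i')=\sum_{k=i_0}^{M-1}(s_{k+1}-s_k)\sum_{i>k}(\gamma_i-\gamma_i').
\]
The inner sum is $O(M)$. It vanishes when $s_{k+1}-s_k\ge D$, because there is no inversion at $k$. Together with \eqref{eq:near} this yields
\begin{equation}\label{eq:V}
\dist(W(X),\cV)\le CM^2D,\qquad\cV=\Big\{\sum_is_i\gamma_i':\ \gamma_0'\ge\dots\ge\gamma_M',\ \gamma_i'\in\cC\Big\}.
\end{equation}
A non-increasing sequence is determined by its multiplicities, so $|\cV|\le(M+2)^{|\cC|}$.

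If $X$ is the heaviest remaining state, then $\mu(X)\le\mu(E)\le2|K|^{M+1}\mu(X)$. Hence $\log\mu(E)=\log\mu(X)+O(M\log n)$, and \eqref{eq:V} proves the first claim.

\step{Step 3: The volume of a trap.}
Now let the model be non-degenerate, and put $\ell_i=n(1+s_i)^{-1/2}$. In both cases (a) and (b), $X_i$ is within $CQ\ell_i$ of the finite set $n\cZ$; in case (b) this is because $Q\ell_i\ge cn$. Therefore
\begin{equation}\label{eq:volume}
|E_1|\le\prod_i(CQ\ell_i)^d .
\end{equation}

For a bound in the other direction we perturb the state. Let $L_i=\lfloor\ell_i/Q^3\rfloor$ and let $\xi$ range over $\Xi=\prod_i\{0,\dots,L_i\}^d$. The state $X+\xi$ is obtained by adding $\sum_{a\le d}\xi_{i,a}(e_a-e_q)$ to each $X_i$. Join $X\in E_1$ to $X+\xi$ by at most $CMn/Q^3$ level moves, in an order which depends only on $\xi$.

A level $i$ moves only if $L_i\ge1$. In that case $n\ge Q^3$, and its counts stay above $n/(2Q^2)$ along the path. On the path we also have $|\nabla F|\le CQ^2(1+s_i)^{-1/2}$ at level $i$. In case (a) this holds because the path stays away from the boundary and within $C\sqrt{Q/(1+s_i)}$ of $\cZ$. In case (b) it holds because $|\nabla F|\le C\log Q$ and $1+s_i\le2Q^2$. By \eqref{eq:increment}, each move changes $U$ by at most $CQ^2(1+s_i)^{-1/2}$. So $t_iU$ changes in total by at most
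\[
C\,\frac{s_i}n\cdot\frac{\ell_i}{Q^3}\cdot\frac{Q^2}{\sqrt{1+s_i}}\le\frac CQ .
\]
Summing over $i$, the weight $\mu$ stays within a factor $2$ of $\mu(X)$ along the whole path. By \eqref{eq:cond}, each edge of the path has weight at least $c\mu(X)/Q^2$ in the corresponding form $\cL_i$.

For fixed $\xi$, the state reached after a given number of moves determines $X$. By Cauchy--Schwarz and \eqref{eq:trap},
\[
\sum_{X\in E_1}\mu(X)\big(u(X)-u(X+\xi)\big)^2\le C\Big(\frac{Mn}{Q^3}\Big)^2Q^2\,\frac{M\mu(E)}T\le\frac C{Q^2}\,\mu(E).
\]
Averaging over $\xi$, we may discard all $X$ for which $u(X+\xi)=0$ for more than half of the $\xi\in\Xi$. Let $X$ be the heaviest state left after the three steps. Then
\[
\tfrac14\mu(X)\prod_i(\ell_i/Q^3)^d\le\tfrac14\mu(X)|\Xi|\le\mu(u>0)\le4\mu(E)\le8\mu(X)|E_1| .
\]
With \eqref{eq:volume} this gives $\log\mu(E)=\log\mu(X)+d\sum_i\log\ell_i+O(M\log Q)$. The middle term does not depend on $E$, so \eqref{eq:V} proves the second claim.
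\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
If $n<4C_1^2M^4$, the theorem follows from \eqref{eq:standard}. Otherwise apply Lemma \ref{lem:traps} to the count chain. The values of $T$ with $Q^2\ge n$ satisfy $T\le4C_1^2M^4n$. Since $N(T)\le CnM$ always holds, they contribute at most $CM^5n^2$.

For the other values use Proposition \ref{prop:count} and the estimate
\[
TD\le CM^4\,\frac{T+n^2}{\log(2+n^2/T)} .
\]
Over the powers of two with $n^2\le T\le4\btrel$, the right side sums to at most $CM^4\btrel$. Over those with $1\le T<n^2$, it sums to at most $CM^4n^2\sum_{k\le1+2\log_2n}1/k\le CM^4n^2\log\log n$. In the degenerate case the term $\log n$ in $N(T)$ adds $CM^C\btrel\log n$. This bounds $\bar\tau$, and Lemma \ref{lem:lift} transfers the bound to $\tau$.
\end{proof}

\subsection{Proof of the Localization Lemma}\label{sec:tech2}
We prove Lemma \ref{lem:local} separately for the two parts of $\omega_t$. The constant $\epsilon_0$ is fixed in the first part.

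\step{Near the boundary:}
Fix colors $a\ne b$ and a line in $K$ in the direction $e_a-e_b$ on which $\sigma_a+\sigma_b\ge n/q$. Index its points by $k=\sigma_a$, and let $w_k$ and $g_k$ be the values of $\mu_t$ and $g$. By \eqref{eq:increment} there is $c_1>0$ with $w_k/w_{k-1}\ge(c_1n/k)^t$ for $1\le k\le n/(4q)$. Fix $\epsilon_0$ with $3\epsilon_0\le\min(1/(4q),c_1/e)$. For $k\le3\epsilon_0n$ the weights are then non-decreasing, and by \eqref{eq:cond} the edge from $k$ to $k+1$ has conductance at least $(k+1)w_k/(nq)$.

Let $f_k=g_k\min\{1,(2-k/(\epsilon_0n))_+\}$. Summation by parts and Cauchy--Schwarz give
\begin{align*}
\sum_{k\ge0}f_k^2\big(\sqrt{k+1}\,w_k-\sqrt k\,w_{k-1}\big)&=\sum_{k\ge0}\sqrt{k+1}\,w_k\,(f_k^2-f_{k+1}^2)\\
&\le2\Big(\sum_k(k+1)w_k(f_k-f_{k+1})^2\Big)^{1/2}\Big(\sum_kw_kf_k^2\Big)^{1/2}\\
&\le C\big(n\cD+G/n\big)^{1/2}G^{1/2},
\end{align*}
where $\cD$ and $G$ are the contributions of the line to $\cD_t(g)$ and $\mu_t(g^2)$. Multiply by $\sqrt n$. The right side becomes at most $C(G+n\sqrt{\cD G})$. On the left, the coefficient of $f_k^2w_k$ is at least
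\[
\tfrac12\sqrt{n/(k+1)}+\tfrac12\sqrt{nk}\,\min\{1,\ t\log(c_1n/k)\},
\]
where the second term is absent for $k=0$.

We check that for $k\le\epsilon_0n$ this is also at least $c\sqrt{\min\{n,s\log(2+s)\}}$. If $k=0$, or if the minimum in the coefficient equals $1$, the coefficient is at least $\sqrt n/2$. Otherwise it is at least $c\big(y^{-1/2}+s\sqrt y\log(1/y)\big)$, where $y=k/n$. For $y\le(2+s)^{-1/2}$, the inequality of arithmetic and geometric means bounds this below by $c\sqrt{s\log(2+s)}$. For larger $y$ it is at least $c(1+s)^{3/4}$, which is also enough.

Every non-interior $\sigma$ lies on such a line with $k=\sigma_{\min}\le\epsilon_0n$: take $a$ to be its rarest color and $b$ its most frequent one. Summing over all lines and all pairs $a,b$, with Cauchy--Schwarz, proves the lemma for the non-interior part.

\step{In the interior:}
We claim that for all $s\ge0$ and all Lipschitz functions $v\ge0$ supported in a fixed compact subset of the interior of $\Delta$,
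\begin{equation}\label{eq:virial}
s\int v\,\phi\,e^{-sF}dz\le C\int(v+|\nabla v|)\,e^{-sF}dz .
\end{equation}
To deduce the lemma, take $v=(\chi\tilde g)^2$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $\{\min_az_a\ge\epsilon_0/2\}$. Then $v+|\nabla v|\le C(\tilde g^2+|\tilde g||\nabla\tilde g|)$, and $s\phi$ varies by $O(1)$ on each lattice cube. Now apply Cauchy--Schwarz and \eqref{eq:interp}.

It remains to prove \eqref{eq:virial}. Integration by parts gives
\[
s\int v\,|\nabla F|^2e^{-sF}=\int\big(\nabla v\cdot\nabla F+v\operatorname{div}\nabla F\big)e^{-sF}.
\]
In the non-degenerate case $\phi\le C|\nabla F|^2$, and we are done. In general the same identity applies near non-critical points. By a partition of unity, we may therefore assume that $v$ is supported in a small neighborhood of a critical point $z^0$. Let $\gamma=F(z^0)$, so that $\phi\le|F-\gamma|$.

We use Hironaka's theorem \cite{Hir} in the following form \cite[Theorem 2.3]{Wat}. There is a proper analytic map $\Phi$ from a $d$-dimensional analytic manifold to a neighborhood of $z^0$ which is an isomorphism over $\{F\ne\gamma\}$. Moreover, every point above $\{F=\gamma\}$ is the origin of a chart in which
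\[
(F-\gamma)\circ\Phi=\pm y_1^{k_1}\cdots y_d^{k_d},\qquad|\det\Phi'|=b(y)\,|y_1^{m_1}\cdots y_d^{m_d}|,
\]
with non-negative integer exponents and $b$ analytic and positive.

Since $\Phi$ is proper, finitely many such charts cover the preimage of a small compact neighborhood of $z^0$. Take a partition of unity subordinate to them. For a member $\zeta$ of this partition put $w=\zeta\,b\,(v\circ\Phi)$. Then $w+|\nabla w|\le C(v+|\nabla v|)\circ\Phi$ almost everywhere. Choose $j$ with $k_j\ge1$, and write $d\lambda=|y_1^{m_1}\cdots y_d^{m_d}|\,e^{-sF\circ\Phi}dy$. On each orthant $O$ of the chart, the integral of $\partial_j(y_j\,w\,d\lambda/dy)$ vanishes. That is,
\[
k_j\,s\int_Ow\,(F\circ\Phi-\gamma)\,d\lambda=\int_O\big((m_j+1)w+y_j\partial_jw\big)\,d\lambda .
\]
The function $F\circ\Phi-\gamma$ has constant sign on $O$. Take absolute values, sum over orthants and charts, and change variables back to $z$. This proves \eqref{eq:virial} and the lemma. \qed

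\section{Swapping Cannot Beat Quadratic Time}\label{sec:lower}

All the lower bounds use test functions of the form $f=\sum_i\varphi(\sigma(x_i)/n)$. Swaps do not change such a function, and its variance is the sum of the variances at the individual levels.

At coexistence, let $R(z)$ be the distance from $z$ to the set of global minimizers. By \eqref{eq:stirling}, $cnR^2-C\le U\le CnR^2+C$. It follows that $Z_t\asymp n^d(1+s)^{-d/2}$, that a fixed neighborhood of any minimizer has $\mu_t$-measure at least $c$ for all $t$, and that
\begin{equation}\label{eq:gauss}
\mu_t(\sigma)\le Cn^{-d}(1+s)^{d/2}e^{-csR(z)^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower} (i), (ii) and of the lower bound in Theorem \ref{thm:gap}]
If $\varphi$ is a fixed smooth function, then one step changes $f$ by $O(1/n)$, so $\cE(f)\le C/n^2$. For (i) take $\varphi=z_1$. Since $\mu_0$ is uniform on $K$, level $0$ alone has variance at least $c$.

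At coexistence, take $\varphi$ equal to $1$ near one minimizer and to $0$ near the others. Its variance under $\pi$ is at least $c$, which proves (ii). For Flat-swap the variance is at least $c$ at every level. By \eqref{eq:gauss}, the states from which a move can change $\varphi$ have $\mu_t$-measure at most $Ce^{-cs}$. So $\cE(f)\le\frac C{Mn^2}\sum_ie^{-cs_i}$, and for every schedule
\begin{equation}\label{eq:lowerM}
\trel\ge\frac{cM^2n^2}{\sum_ie^{-cs_i}}\ge cMn^2 .
\end{equation}
For both schedules of Theorem \ref{thm:gap}, the sum in the denominator is bounded.
\end{proof}

Part (iii) expresses a trade-off. Many levels are costly by \eqref{eq:lowerM}. With few levels, some replica has to find a very small ball, which is slow in dimension $d\ge3$.

\begin{proof}[Proof of Theorem \ref{thm:lower} (iii)]
Put $\hat s_i=\max(s_i,\log n)$ and $L=2d+4$. Suppose first that $\hat s_{i+1}\le\hat s_i^{\,L}$ for all $i$. Then $\log n\le L^M\log\log n$, so $M\ge c\log\log n$, and \eqref{eq:lowerM} gives the claim.

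Otherwise fix $i$ with $s_{i+1}>\hat s_i^{\,L}$ and put $r=s_{i+1}^{-1/4}$. Fix a minimizer $z^*$ and let $\varphi=\min\{1,(2-|z-z^*|/r)_+\}$. Since $n^{-1/4}\le r=o(1)$, level $M$ contributes at least $c$ to $\Var f$. A move changes $\varphi$ by at most $C/(nr)$, and it can do so only from the shell $B=\{r/2\le|z-z^*|\le3r\}$. Hence
\[
\cE(f)\le Cn^{-2}\max_jr^{-2}\mu_{t_j}(B).
\]
For $j\le i$, the bound \eqref{eq:gauss} and $d\ge3$ give
\[
r^{-2}\mu_{t_j}(B)\le C\hat s_i^{\,d/2}r^{d-2}\le C\hat s_i^{\,d/2-L/4}=C/\hat s_i\le C/\log n .
\]
For $j>i$ we have $r^{-2}\le\sqrt{s_j}$, and so
\[
r^{-2}\mu_{t_j}(B)\le Cs_j^{(d+1)/2}e^{-c\sqrt{s_j}}\le C/s_j\le C/\log n .
\]
Thus $\trel\ge cn^2\log n$ in this case.
\end{proof}

\end{document}
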